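\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}

\title[Lower bounds for the potential of charges]{Linear algorithms need
superlinear time to compute the potential of randomly placed charges to
superpolynomial accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove unconditional lower bounds on the cost of approximating the sums
$$
u_j = \sum_{i=1, i \not= j}^n \frac{\alpha_i}{|x_i - x_j|}, \quad \text{for}
\quad j = 1,\ldots,n,
$$
where the $x_i$ are independent uniformly random points in a segment, a square,
or a cube. The bounds hold for every algorithm that proceeds by forming linear
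combinations of the charges $\alpha_i$, with arbitrary depth, arbitrary complex
constants, and unlimited precomputation on the points. For $n$ and $w$
sufficiently large, accuracy $n^{-w}$ requires $\Omega(n h/\log h)$ steps with
high probability, where $h = \log \min\{w,n\}$ on a segment, and
$h = \min\{\log w, n\}$ in a square or a cube. In particular, no such algorithm
reaches superpolynomial accuracy in $\mathcal{O}(n)$ steps.
\end{abstract}

\maketitle

\section{Introduction and motivation}

\subsection{Introduction}
In this paper, we bound from below the work needed to evaluate the electrostatic
potential
\begin{equation} \label{coulomb}
u_j = \sum_{i=1, i \not= j}^n \frac{\alpha_i}{|x_i - x_j|}, \quad \text{for}
\quad j = 1,\ldots,n,
\end{equation}
of real charges $\alpha_i$ located at points $x_i \in [0,1]^d \subset
\mathbb{R}^3$, where $d \in \{1,2,3\}$. When $d=1$ we also consider the signed
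sums
\begin{equation} \label{signed}
u_j = \sum_{i=1, i \not= j}^n \frac{\alpha_i}{x_i - x_j}, \quad \text{for}
\quad j = 1,\ldots,n.
\end{equation}
For uniformly random points, Gimbutas, Marshall and Rokhlin \cite{GMR} evaluate
\eqref{signed} to accuracy $\eps$ in $\mathcal{O}(n \log n \log \eps^{-1})$
operations. The Fast Multipole Method \cite{GR87} needs $\mathcal{O}(n)$
operations once its tree is built, with a constant that grows as $\eps$
decreases.

We show that some growth is unavoidable for algorithms that are linear in the
charges, however much work is done on the points in advance. For random points,
the cost per point tends to infinity as soon as $\eps$ decays faster than every
power of $n$. If the number of bits $p = \log_2 \eps^{-1}$ lies between
$(\log_2 n)^2$ and $n$, then with high probability the cost is
\begin{equation} \label{headline}
\Omega\left( n \, \frac{\log p}{\log \log p} \right).
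\end{equation}
For $d = 2,3$ this bound persists up to $p = 2^n$, where it is within a
logarithm of the cost of direct summation.

The proof starts from a simple property of a linear algorithm: each of its
constants changes the computed matrix by a matrix of rank one, so each minor of
that matrix is an affine function of each constant. We use this property to
construct a polynomial that vanishes to order $n$ on all the matrices that one
pattern of operations can produce. An algorithm with error $\eps$ makes this
polynomial roughly as small as $\eps^n$ at the true matrix. That is small enough
to survive analytic continuation in a fixed fraction of the points at once, and
the continuation leads to a contradiction.

\subsection{Relation to past work} \label{past}
Multipole methods take $\mathcal{O}(np)$ operations on a line \cite{DGR} and
$\mathcal{O}(np^2)$ operations in space \cite{GR97}. For \eqref{signed}, Reif
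and Tate \cite{RT} obtain $\mathcal{O}(n \log^2 p)$ by using fast polynomial
arithmetic, and the algorithm of Gerasoulis \cite{Ger} is exact and takes
$\mathcal{O}(n \log^2 n)$ operations. Thus, for \eqref{signed}, the cost per
point in \eqref{headline} is roughly the square root of an attainable one.

The classical lower bounds apply in other settings. Morgenstern \cite{Mor} also
works with minors, but assumes that the constants are bounded. The degree bound
of Strassen \cite{Str} concerns exact computation, and charges for the work done
on the points. The closest earlier work is that of Shoup and Smolensky
\cite{SS}. They count linearly independent products of matrix entries, and
deduce superlinear bounds for exact polynomial evaluation at suitable points by
algorithms of restricted depth. With the same count, Lokam \cite{Lok} obtains
$\Omega(n^2/\log n)$ for exact multiplication by a matrix of square roots of
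distinct primes. For approximate kernel sums, Alman, Chu, Schild and Song
\cite{ACSS} prove hardness results that assume the Strong Exponential Time
Hypothesis and let the dimension grow with $n$. We know of no published
superlinear bound for approximating \eqref{coulomb} or \eqref{signed} to a
polylogarithmic number of bits with unrestricted depth, constants, and
precomputation.

Several ideas in the proof are borrowed. The dimension count is adapted from
\cite{SS}, with minors in place of entries, and the use of independent square
roots follows \cite{Lok}. The affine dependence of minors on the constants is a
form of Lindstr\"om's lemma on disjoint paths \cite{Lin}. Auxiliary polynomials
that vanish to high order go back to Thue \cite{Thue}. Lemma \ref{remez} below
is an inequality of Remez type, and should be compared with that of Brudnyi and
Ganzburg \cite{BG}.

\subsection{Motivation} \label{motivation}
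Iterative solvers and polynomial projections evaluate the same sum for many
vectors of charges. In this situation any work that depends only on the points
can be done once. In \cite{GMR}, storing the exponentials used by the algorithm
makes it about ten times faster, and brings its running time within a small
multiple of that of a Fast Fourier Transform. It is natural to ask how far
precomputation can go. For instance, could a long search find a factorization of
the matrix with $\mathcal{O}(n)$ nonzero entries whose accuracy is as high as we
like?

Simple arguments do not exclude this. The matrix depends on only $dn$ real
parameters, so counting parameters gives a linear bound. The constants of an
algorithm may have any size and any number of digits, so neither volumes nor
bits can be counted. Moreover, a lower bound has to be sensitive to $\eps$,
since multipole methods do achieve linear cost at each fixed accuracy.

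\section{Main result}

\subsection{Main result} \label{mainresult}
A \emph{linear algorithm} with $s$ steps sets $v_i = \alpha_i$ for
$i = 1,\ldots,n$, computes
$$
v_t = \theta_t v_{t'} + \theta_t' v_{t''}, \quad \text{for} \quad
t = n+1,\ldots,n+s,
$$
where $t',t'' < t$ and $\theta_t,\theta_t' \in \mathbb{C}$, and designates one
of the $v_t$ as the output $\tilde u_j$ for each $j$. The indices $t',t''$
together with the choice of outputs form the \emph{wiring} of the algorithm. As
in \cite{GMR}, the algorithm has \emph{accuracy} $\eps$ if
\begin{equation} \label{accuracy}
|\tilde u_j - u_j| \le \eps \sum_{i=1}^n |\alpha_i|, \quad \text{for all }
j \text{ and all } \alpha \in \mathbb{R}^n.
\end{equation}
Let $L_\eps = L_\eps(x_1,\ldots,x_n)$ be the least number of steps in such an
algorithm. Both the wiring and the constants may depend in any way on the points
and on $\eps$. With the points and the tolerance fixed, the method of
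\cite{GMR}, multipole methods, Ewald methods, and products with hierarchical
matrices are all linear algorithms.

\begin{theorem} \label{thm}
There are absolute constants $c,C>0$ with the following property. Let
$n,w \ge C$, let $\eps = n^{-w}$, and let $x_1,\ldots,x_n$ be independent and
uniformly distributed in $[0,1]^d$. Set
$$
h = \begin{cases}
\log \min\{w,n\}, & \text{if } d = 1,\\
\min\{\log w, n\}, & \text{if } d = 2,3.
\end{cases}
$$
Then, with probability at least $1 - e^{-cn}$, the sums \eqref{coulomb} satisfy
$$
L_\eps \ge c \, n \, \frac{h}{\log h}.
$$
When $d=1$, the same holds for the sums \eqref{signed}.
\end{theorem}

Theorem \ref{thm} is proved in \S \ref{method} and \S \ref{proof}. We record two
consequences for the same sums and the same random points; both are derived in
\S \ref{proofcor}. The first gives a condition under which linear cost is
impossible.

\begin{corollary} \label{cor1}
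If $\log(\eps_n^{-1})/\log n \to \infty$, then $L_{\eps_n}/n \to \infty$ in
probability.
\end{corollary}

The second states the bound in terms of the number of bits.

\begin{corollary} \label{cor2}
Let $n$ be sufficiently large, and let $\eps = 2^{-p}$ with
$p \ge (\log_2 n)^2$. Assume that $p \le n$ if $d=1$, and that $p \le 2^n$ if
$d=2,3$. Then
$$
L_\eps \ge c \, n \, \frac{\log p}{\log\log p}
$$
with probability at least $1-e^{-cn}$, for an absolute constant $c>0$. In
particular, if $d=2,3$ and $p = 2^n$, then $L_\eps = \Omega(n^2/\log n)$ with
this probability.
\end{corollary}

\begin{remark} \label{variants}
The theorem is insensitive to two changes in the model. First, the right side of
\eqref{accuracy} may be replaced by $\eps \sum_{i \ne j} |\alpha_i|/|x_i-x_j|$,
which is the normalization used in the experiments of \cite{GMR}; see
\eqref{close} below. Second, each step may apply any function of two earlier
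values, provided that it is differentiable at the values that occur for
$\alpha = 0$. Indeed, differentiating at $\alpha=0$ gives a linear algorithm of
the same length that still satisfies \eqref{accuracy}. Thus the theorem covers
all straight-line programs made of additions, subtractions, and multiplications.
\end{remark}

\section{Method of proof} \label{method}

\subsection{High level summary}
We freeze all the coordinates of the points except for one coordinate each of
$N = \Omega(n)$ points, which we call targets. Let $\xi \in [0,1]^N$ be the free
coordinates. For each wiring with few steps, we show that the set $E$ of those
$\xi$ that the wiring can handle has very small measure. The theorem then
follows by summing over all wirings. We explain the bound on the measure of $E$
in \S \ref{informal}, and formulate it precisely in \S \ref{detailed}.

\subsection{Informal description} \label{informal}
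Group the points into clusters of size about $m$, and let $X(\xi)$ be the matrix
of interactions between the targets and the frozen points. If $E$ is not very
small, then we argue in three steps.
\begin{enumerate}[\quad 1.]
\item Take a large family of products of $k$ minors. Some nontrivial combination
$\Phi$ of these products vanishes to order $n$ on every matrix that the wiring
computes. Hence $\Phi(X(\xi))$ is roughly of size $\eps^n$ on $E$.
\item Deduce that $\Phi(X(\xi))$ is small on a complex polydisc. It is essential
that the loss in this step is only logarithmic in the number of variables. To
arrange this, we discard up to half of the targets before choosing $\Phi$.
\item Continue $\Phi(X(\xi))$ analytically to places where its coefficients can
be read off. The largest coefficient turns out to be small, which is a
contradiction.
\end{enumerate}
On a line, the last step moves each target onto one of about $m$ nearby charges.
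This distinguishes $m^{\Omega(n)}$ coefficients and requires $w$ to be a power
of $m$. For $d=2,3$, each target instead travels around some of the branch
points created by $m$ nearby charges. This distinguishes $2^{\Omega(mn)}$
coefficients and requires $w$ to be exponential in $m$.

\subsection{Detailed description} \label{detailed}
From now on, $m$ is a power of $4$ such that
\begin{equation} \label{mrange}
C_0 \le m \le n/C_0,
\end{equation}
where the absolute constant $C_0$ is chosen last and is sufficiently large. The
letters $c$ and $C$ denote positive absolute constants that do not depend on
$C_0$ and may change from line to line.

Set $M = \lfloor (n/(4m))^{1/d}/100 \rfloor \ge 1$, and dilate the points by the
factor $100M$. Distances are measured after this dilation. To each \emph{site}
$b \in \{0,\ldots,M-1\}^d$ we attach the unit cubes
$$
U_b = 100 b + [0,1]^d \quad \text{and} \quad V_b = U_b + 2 \mathbf{e},
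$$
where $\mathbf{e}$ is the first coordinate vector if $d=1$, and the second if
$d=2,3$. The expected number of points in each cube is at least $4m$, and
$M^d m \ge cn$.

A site is \emph{full} if both of its cubes contain at least $2m$ points. At a
full site we select points in order of their indices. The first $m/32$ points in
$U_b$ are \emph{targets}, the first $m$ points in $V_b$ are \emph{sources}, and
the next point in $V_b$ is the \emph{reference}. We label the targets at each
site by $0,\ldots,m/32-1$. In coordinates with origin $100b$, write a target as
$(\xi_j,y_j')$, and a source or reference as $(a_i,x_i')$, where the primed
parts are absent if $d=1$. Their interaction in \eqref{coulomb} is
\begin{equation} \label{branch}
K_{ji}(\xi_j) = \big( (\xi_j - \zeta_{ji})(\xi_j - \bar\zeta_{ji})
\big)^{-1/2}, \quad \text{where} \quad
\zeta_{ji} = a_i + \sqrt{-1}\,|x_i' - y_j'|.
\end{equation}
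A full site is called \emph{good} under the following condition.
\begin{enumerate}[\quad (a)]
\item If $d=1$, divide $[2,3]$ into $m$ equal intervals. We require that the
sources occupy more than $m/8$ of them. In this case we retain only $m/16$
sources, with mutual distances at least $1/m$; this is possible by using
intervals of one parity.
\item If $d=2,3$, then the $\zeta_{ji}$ lie in the rectangle
$[0,1] \times [1,4] \subset \mathbb{C}$. Divide it into $3m$ squares of side
$1/q$, where $q = \sqrt m$. We require that, for each target $j$ at the site,
the points $\zeta_{ji}$ of the $m$ sources occupy more than $m/64$ squares.
\end{enumerate}
These conditions do not involve the coordinates $\xi_j$.

\begin{lemma} \label{good}
There is an absolute constant $c_1 \in (0,1)$ such that, with probability at
least $1-e^{-cn}$, the number $N$ of targets at good sites is at least $c_1 n$.
\end{lemma}

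\begin{proof}
If at least half of the sites are not full, then some $r \ge M^d/2$ of the cubes
together contain fewer than $2mr$ points, which is at most half of the expected
number. By Chernoff's bound and a union bound over sets of cubes, this has
probability at most $4^{M^d} e^{-mM^d/4} \le e^{-cn}$.

Condition on which points lie in which cubes. The selected points are then
independent and uniform in their cubes. Condition (a) fails with probability at
most $2^m 8^{-m}$. For (b), fix $y_j'$. The variable $a_i$ is uniform on $[0,1]$
and independent of $|x_i'-y_j'|$. The latter has density at most $2$, since its
derivative in the second coordinate of the source is at least $1/\sqrt2$. Each
square therefore has probability at most $2/m$, and (b) fails with probability
at most $m \, 2^{3m} 32^{-m}$. Thus each full site fails to be good with
probability at most $2^{-m}$, independently of the others. If there are
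$r \ge M^d/2$ full sites, then at least half of them fail with probability at
most $2^r 2^{-mr/2} \le e^{-cn}$. Outside these events,
$N \ge M^d m/128 \ge c_1 n$.
\end{proof}

We now keep only the good sites. We condition on which points lie in which
cubes, and on all coordinates other than the $\xi_j$ of the targets at good
sites, and we assume that $N \ge c_1 n$. The vector $\xi$ is then uniformly
distributed in $[0,1]^N$.

Define a matrix $X(\xi)$ with one row for each target and one column for each
source. If $d=1$, then $X_{ji}$ is the interaction of target $j$ with source
$i$, signed or unsigned according to the problem. If $d=2,3$, then $X_{ji}$ is
the interaction of target $j$ with source $i$, minus its interaction with the
reference at the site of $i$. This subtraction makes distant entries decay
faster. In all cases, row $j$ depends only on $\xi_j$.

Let $A$ be the $n \times n$ matrix of the original sums. Then $X = PAW$, where
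$P$ selects rows, and $W$ selects, subtracts, and rescales columns. Neither $P$
nor $W$ depends on $\xi$. Given a wiring with $s$ steps, let $\tilde A(\theta)$
be the matrix that it computes from the constants $\theta \in \mathbb{C}^{2s}$,
and set $\tilde X(\theta) = P \tilde A(\theta) W$. Accuracy $\eps$ implies
\begin{equation} \label{close}
|X_{ji}(\xi) - \tilde X_{ji}(\theta)| \le 2\eps, \quad \text{for all } j,i.
\end{equation}
This also holds for the normalization in Remark \ref{variants}, because every
cube $U_b$ is at distance at least $1$ from every cube $V_{b'}$.

Let $c_0 = 10^{-4} c_1$, let $C_1$ be a sufficiently large absolute integer
constant, and set
\begin{equation} \label{params}
\begin{aligned}
s &= \lfloor c_0 n \log m/\log\log m \rfloor, & \Lambda &= m^2, &&
\text{if } d=1,\\
s &= \lfloor c_0 n m/\log m \rfloor, & \Lambda &= 2^{C_1 m}, &&
\text{if } d=2,3.
\end{aligned}
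\end{equation}

\begin{proposition} \label{prop}
Suppose that $\eps \le n^{-\Lambda^3}$, and fix a wiring with $s$ steps. The set
of $\xi \in [0,1]^N$ such that \eqref{close} holds for some
$\theta \in \mathbb{C}^{2s}$ has measure at most $n^{-7mn}$.
\end{proposition}

This set is a countable union of compact sets, so it is measurable.

\section{Proof of Main Result} \label{proof}

\subsection{Organization}
We fix notation in \S \ref{prelim}. In \S \ref{tech} we construct the auxiliary
polynomial, prove the inequality of Remez type, and construct the paths used for
analytic continuation. In \S \ref{complete} we prove Proposition \ref{prop} and
deduce Theorem \ref{thm}. The corollaries are proved in \S \ref{proofcor}.

\subsection{Preliminaries} \label{prelim}
We write $|E|$ for the Lebesgue measure of $E \subset \mathbb{R}^N$, and $E_I$
for its projection onto the coordinates in $I \subset \{1,\ldots,N\}$, with the
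convention $|E_\emptyset| = 1$. The closed polydisc with center $\xi$ and radii
$r = (r_j)$ is denoted by $\D(\xi,r)$; a scalar $r$ means that the radii are
equal. A function is holomorphic on a closed set if it is holomorphic on a
neighborhood of that set.

A \emph{minor} is the determinant of a square submatrix, with rows and columns
taken in any fixed order. The empty minor is $1$. By Hadamard's inequality, if a
matrix has at most $n$ rows, each of Euclidean norm at most $R \ge 1$, then its
minors have modulus at most $R^n$.

The following is Hadamard's three circles theorem, applied on each complex line
through the center of a polydisc.

\begin{lemma} \label{three}
Let $0<t_1<t_2<t_3$. Suppose that $f$ is holomorphic with $|f| \le 1$ on
$\D(\xi,t_3 r)$, and that $|f| \le \beta \le 1$ on $\D(\xi,t_1 r)$. Then
$$
|f| \le \beta^{\log(t_3/t_2)/\log(t_3/t_1)} \quad \text{on} \quad
\D(\xi,t_2 r).
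$$
\end{lemma}

\subsection{Technical Lemmas} \label{tech}
The first lemma raises the error of an algorithm to the power $n$.

\begin{lemma} \label{aux}
Fix a wiring with $s$ steps, and let $\tilde X(\theta) = P \tilde A(\theta) W$
have at most $n$ rows and at most $n$ columns, where $P$ and $W$ are fixed. For
each $\pi$ in a finite set $\Pi$, let $\Phi_\pi$ be a product of $k \ge 1$
minors of a variable matrix of this size. Suppose that
\begin{equation} \label{count}
\log |\Pi| > 2(s+n) \log(ek).
\end{equation}
Then there is a combination $\Phi = \sum_\pi c_\pi \Phi_\pi$ with
$\max_\pi |c_\pi| = 1$ that has the following property. If $0<\eps \le 1/(4n)$,
the rows of $X$ have norm at most $R$, and $X$ is within $2\eps$ of some
$\tilde X(\theta)$ in every entry, then
$$
|\Phi(X)| \le |\Pi| (R+1)^{kn} (4n\eps)^n.
$$
\end{lemma}

\begin{proof}
Consider one constant, say $\theta_t$, with the others held fixed. The values
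$v_1,\ldots,v_{t-1}$ do not depend on it. The outputs are linear combinations of
$v_1,\ldots,v_t$ whose coefficients do not depend on it either. Hence
$\tilde A = A_0 + \theta_t A_1$, where $A_0$ and $A_1$ are independent of
$\theta_t$, and $A_1$ has rank at most one. It follows that each minor of
$\tilde X(\theta)$ is a polynomial of degree at most one in each of the $2s$
constants. All products of $k$ minors therefore lie in one space of polynomials
in $\theta$, of dimension $(k+1)^{2s}$.

Let $\hat\Phi(X^1,\ldots,X^k)$ be obtained from $\sum c_\pi \Phi_\pi$ by
evaluating the $l$-th minor of each product at a separate matrix $X^l$. Write
$\partial_{ji}$ for the derivative with respect to the entry $(j,i)$. On every
minor we have
$$
\partial_{ji} \partial_{j'i'} = - \partial_{ji'} \partial_{j'i},
$$
and both sides vanish if $j=j'$ or $i=i'$. Thus a mixed derivative that repeats
a row or a column annihilates all minors. Any other mixed derivative is
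determined by its set of rows and its set of columns, up to a sign that is the
same for all minors. Consequently, up to sign and apart from those that vanish,
the derivatives of $\hat\Phi$ of order less than $n$ are indexed by pairs of
subsets of $\{1,\ldots,k\} \times \{1,\ldots,n\}$ of size less than $n$. There
are at most $(ek)^{2n}$ such pairs.

We require each of these derivatives to vanish identically in $\theta$ when
$X^1 = \cdots = X^k = \tilde X(\theta)$. A derivative of a minor is zero or,
up to sign, a minor. So this requirement consists of at most
$$
(k+1)^{2s} (ek)^{2n} \le (ek)^{2(s+n)} < |\Pi|
$$
homogeneous linear equations in the $c_\pi$. Choose a nonzero solution and
normalize it. By the chain rule, all derivatives of $\Phi$ of order less than
$n$ vanish at every $\tilde X(\theta)$.

Let $X$ and $\theta$ be as in the statement. The polynomial
$$
\varphi(z) = \Phi\big( \tilde X(\theta) + z (X - \tilde X(\theta)) \big)
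$$
is divisible by $z^n$. When $|z| = 1/(4n\eps) \ge 1$, each row of the argument
differs from the corresponding row of $X$ by at most
$2|z| \cdot 2\eps \sqrt n \le 1$ in norm. Hence
$|\varphi(z)| \le |\Pi| (R+1)^{kn}$ on this circle. The maximum principle for
$\varphi(z)/z^n$ gives the stated bound on $\varphi(1)$.
\end{proof}

Next we pass from a set of measure $\delta^N$ to a polydisc. For a polynomial of
degree $T$, the inequality of \cite{BG} loses a factor of about
$(CN/\delta^{N})^T$, which is too much for our purposes. We remove the exponent
$N$ by giving up at most half of the variables.

\begin{lemma} \label{remez}
Let $0<\delta<1$, let $T \ge 1$ be an integer, and let $E \subset [0,1]^N$ be
compact with $|E| \ge \delta^N$. There are a set $I \subset \{1,\ldots,N\}$ with
$|I| \ge N/2$ and a point $\xi^0 \in [0,1]^I$ with the following property. If
$f$ is holomorphic with $|f| \le 1$ on $\D(\xi^0,1/2) \subset \mathbb{C}^I$, and
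$$
|f| \le \left( \frac{\delta}{20 N T} \right)^{4T} \quad \text{on} \quad
E_I \cap \D(\xi^0,1/2),
$$
then $|f| \le 2^{-T/2}$ on $\D(\xi^0,1/4)$.
\end{lemma}

\begin{proof}
Set
$$
\lambda = 4T^2/\delta^2, \quad \Gamma = 12 N^2 \lambda, \quad \text{and} \quad
\eta = 1/\lceil (6\Gamma)^2 \rceil.
$$
Note that $\eta \ge (\delta/(20NT))^4$. Divide $[0,1]^N$ into cubes of side
$\eta$. In one of them, say $\xi^* + \eta [0,1]^N$, the set $E$ has relative
measure at least $\delta^N$. Let
$F = \{ z \in [0,1]^N : \xi^* + \eta z \in E\}$.

Choose $I$ to maximize $\delta^{-2|I|} |F_I|$. The full set of coordinates gives
at least $\delta^{-N}$, and $|F_I| \le 1$, so $|I| \ge N/2$ and $|F_I|>0$. By
maximality,
\begin{equation} \label{shadow}
|F_{I \setminus \{j\}}| \le \delta^{-2} |F_I|, \quad \text{for} \quad j \in I.
\end{equation}
Let $\xi^0$ be the projection of $\xi^*$ onto the coordinates in $I$.

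We claim that if $G$ is a polynomial on $\mathbb{C}^I$ of total degree at most
$T$, and $|G| \le a$ on $F_I$ for some $a>0$, then
\begin{equation} \label{poly}
|G| \le \Gamma^T a \quad \text{on} \quad \D(0,1).
\end{equation}
Suppose first that $G$ has real coefficients. A real polynomial $g$ of one
variable and degree at most $T$ has at most $T$ intervals of monotonicity. On
each of them, the integral of $|g'|$ over $\{|g| \le \beta\}$ is at most
$2\beta$. Therefore
\begin{equation} \label{onedim}
\big| \{ |g| \le \beta, \ |g'| > \lambda \beta \} \big| \le 2T/\lambda, \quad
\text{for} \quad \beta>0.
\end{equation}
Fix $j_1,\ldots,j_r \in I$ with $r \le T$, and set $G_0 = G$ and
$G_\nu = \partial_{j_\nu} G_{\nu-1}$. Apply \eqref{onedim} on each line in
direction $j_\nu$ that meets $F_I$, and then use \eqref{shadow}. We find that
the part of $F_I$ where
$$
|G_{\nu-1}| \le \lambda^{\nu-1} a \quad \text{and} \quad |G_\nu| > \lambda^\nu a
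$$
has measure at most $(2T/\lambda) \delta^{-2} |F_I| = |F_I|/(2T)$. These $r$
parts do not cover $F_I$, so $|G_r| \le \lambda^r a$ at some point of $[0,1]^I$.

Let $B_r$ be the largest modulus on $[0,1]^I$ of a partial derivative of $G$ of
order $r$. The mean value theorem now gives $B_r \le \lambda^r a + N B_{r+1}$
for $r \le T$. Since $B_{T+1} = 0$, we have $B_r \le 2 (N\lambda)^T a$ for all
$r$. By Taylor's formula at the origin,
$$
|G| \le \sum_{r=0}^T \frac{N^r B_r}{r!} \le 6 (N^2 \lambda)^T a \quad \text{on}
\quad \D(0,1).
$$
Separating the real and imaginary parts of the coefficients costs a factor of
two, and \eqref{poly} follows.

Now let $G(z)$ be the Taylor polynomial of $f(\xi^0 + \eta z)$ of total degree
$T$. By Cauchy's estimate on complex lines, the homogeneous term of degree $r$
is at most $(2\eta)^r$ on $\D(0,1)$. The remainder is thus at most $(2\eta)^T$
there. The hypothesis on $f$ gives $|G| \le \eta^T + (2\eta)^T$ on $F_I$, so by
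\eqref{poly},
$$
|f| \le 3 (2\eta\Gamma)^T \le (6\Gamma\eta)^T \le \eta^{T/2} \quad \text{on}
\quad \D(\xi^0,\eta).
$$
The result follows from Lemma \ref{three} with radii $\eta$, $1/4$, and $1/2$.
\end{proof}

The last lemma is needed only for $d=2,3$. It shows that a target can change the
signs of $\Omega(m)$ interactions independently along short paths. Fix a target
$j$. Let $\mathcal{Z}_j$ consist of the points $\zeta_{ji}$ and
$\bar\zeta_{ji}$ for the sources and the reference at its site, and set
$$
r_j(z) = \tfrac12 \min\{ 1/q, \operatorname{dist}(z,\mathcal{Z}_j) \}.
$$
The \emph{weighted length} of a path in $\mathbb{C}$ is $\int |dz|/r_j(z)$.

\begin{lemma} \label{loops}
There are $m/256$ disjoint nonempty groups of sources at the site of $j$ with
the following property. For every $\xi^0_j \in [0,1]$ and every collection of
these groups, there is a closed path based at $\xi^0_j$ such that:
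\begin{enumerate}[\quad (i)]
\item its weighted length is at most $Cm$, and $|z| + r_j(z) \le 6$ along it;
\item continuation along it changes the sign of $K_{ji}$ for the sources in the
chosen groups, and preserves $K_{ji}$ for the other sources and the reference at
the site.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau \in [0,1/q]^2$, consider the square grid of mesh $1/q$ on the
rectangle $\tau + [-1,2] \times [0,4]$. We have
$$
\frac{1}{r_j(z)} \le 2q + \sum_{\zeta \in \mathcal{Z}_j, \ |z-\zeta|<1/q}
\frac{2}{|z-\zeta|}.
$$
Hence the integral of $1/r_j$ over $[-1,3] \times [0,5]$ is at most
$40q + 8\pi(m+1)/q$. The average over $\tau$ of the total weighted length of the
grid is at most $2q$ times this integral. Fix $\tau$ for which the total is at
most $Cm$. Since it is finite, no point of $\mathcal{Z}_j$ lies on an edge.

Each cell of this grid meets at most four of the squares in condition (b), taken
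half-open. So more than $m/256$ cells contain a point $\zeta_{ji}$ of a source.
Choose $m/256$ of these cells, avoiding the cell that contains the point of the
reference. Each chosen cell defines a group of sources.

Given a collection of chosen cells, take each edge of the grid once if it
borders exactly one cell of the collection, and twice otherwise. The resulting
multigraph is connected and has even degrees, so it has an Euler circuit. Modulo
two, this circuit is the sum of the boundaries of the cells in the collection.
Its winding number about a point of $\mathcal{Z}_j$ is therefore odd exactly
when the point lies in one of these cells. The points $\bar\zeta_{ji}$ lie below
the grid, so (ii) follows from \eqref{branch}. Finally, join $\xi^0_j$ to the
bottom of the grid by a vertical segment, traversed once in each direction. This
segment has length at most $1/q$, and $r_j = 1/(2q)$ on it. The path lies in
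$[-1,2+1/q] \times [0,4+1/q]$, and (i) follows.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm}} \label{complete}

\begin{proof}[Proof of Proposition \ref{prop}]
Suppose that the set has larger measure. Define $\delta$ by
$\delta^N = n^{-7mn}$, and choose a compact subset $E$ with $|E| \ge \delta^N$.
Since $N \ge c_1 n$, we have $\log \delta^{-1} \le Cm \log n$. Apply Lemma
\ref{remez} with
$$
T = n \Lambda
$$
to obtain $I$ and $\xi^0$. Delete the rows of $X$ and $\tilde X$ outside $I$.
Then $X$ depends only on the coordinates in $I$, and $|I| \ge c_1 n/2$.

\medskip
\noindent \emph{Step 1. Bounds on the rows.}
Let target $j$ be at site $b$, and consider the columns of a site $b' \ne b$. If
$d=1$, then these entries extend holomorphically to $|\xi_j| \le 7$, where they
are at most $|b-b'|^{-1}$. If $d=2,3$ and $|\xi_j| \le 6$, then the complexified
squared distance from the target to any $x \in V_{b'}$ has real part at least
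$$
(100|b-b'| - 11)^2 - 36 \ge (80|b-b'|)^2.
$$
The principal branch of the interaction is therefore holomorphic in $\xi_j$, and
its gradient in $x$ is at most $C|b-b'|^{-2}$. Each entry is a difference of two
values on the unit cube $V_{b'}$, so it is at most $C|b-b'|^{-2}$.

In every case, the part of row $j$ that belongs to other sites is single-valued
and holomorphic on the stated disc, and has norm at most $C\sqrt m$. The entries
that belong to site $b$ are holomorphic and at most $4$ within distance $1/2$ of
$[0,1]$. Set
$$
R = e^{C_2 m},
$$
where $C_2$ is a large absolute constant that does not depend on $C_1$. Then $R$
bounds the rows of $X$ on $[0,1]^I$ and on $\D(\xi^0,1/2)$. We take $C_2$ large
enough that $R$ also bounds the rows met in Steps 4 and 5.

\medskip
\noindent \emph{Step 2. The products of minors.}
Suppose that $d=1$. Let $\Pi$ be the set of injective maps that send each target
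in $I$ to a source at the same site. A site has $m/16$ sources and at most
$m/32$ targets, so
$$
(m/32)^{|I|} \le |\Pi| \le m^n.
$$
For each binary digit of the labels, and each of its two values, take the set of
targets in $I$ whose label has that value in that digit. This gives
$k = 2\log_2(m/32)$ sets $I_1,\ldots,I_k$. Define
\begin{equation} \label{philine}
\Phi_\pi(X) = \prod_{l=1}^k \det \big( X_{j,\pi(j')} \big)_{j,j' \in I_l}.
\end{equation}
Each row occurs in exactly $k/2$ of these minors. For large $m$, the right side
of \eqref{count} is at most $4c_0 n \log m + 4n \log\log m$, which is less than
$(c_1 n/2)\log(m/32)$. Thus \eqref{count} holds.

Suppose that $d=2,3$, and set $g = m/512$. For each $j \in I$, index the groups
of Lemma \ref{loops} by pairs $(\nu,\iota)$, where $1 \le \nu \le g$ and
$\iota \in \{0,1\}$. Choose a source $i(j,\nu,\iota)$ from each group. Let
$\Pi = \{0,1\}^{I \times \{1,\ldots,g\}}$, let $I_\ell$ be the set of targets in
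$I$ with label $\ell$, and define
\begin{equation} \label{phispace}
\Phi_\pi(X) = \prod_{\ell=0}^{m/32-1} \prod_{\nu=1}^g \det \big(
X_{j,\, i(j',\nu,\pi_{j'\nu})} \big)_{j,j' \in I_\ell}.
\end{equation}
Here $k = gm/32$. Each minor uses at most one row and one column from each site,
and each row occurs in exactly $g$ minors. For large $m$, the right side of
\eqref{count} is at most $4c_0 nm + 4n\log m$, which is less than
$(c_1 nm/1024) \log 2 \le \log|\Pi|$. Thus \eqref{count} holds again.

\medskip
\noindent \emph{Step 3. Smallness on a polydisc.}
Let $\Phi$ be given by Lemma \ref{aux}, fix $\pi^*$ with $|c_{\pi^*}| = 1$, and
set $H = |\Pi|(R+1)^{kn}$. We have $|\Phi| \le H$ at every matrix whose rows
have norm at most $R$. So $f(\xi) = \Phi(X(\xi))/H$ is holomorphic and bounded
by $1$ on $\D(\xi^0,1/2)$. By Lemma \ref{aux}, $|f| \le (4n\eps)^n$ on $E_I$.
Since $\Lambda \ge m \ge C_0$,
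$$
\log(4n) + 4\Lambda \log \frac{20NT}{\delta} \le C\Lambda (m\log n +
\log\Lambda) \le \Lambda^3 \log n \le \log \eps^{-1}.
$$
That is, $(4n\eps)^n \le (\delta/(20NT))^{4T}$. Lemma \ref{remez} gives
\begin{equation} \label{small}
|\Phi(X(\xi))| \le H \, 2^{-T/2}, \quad \text{for} \quad \xi \in \D(\xi^0,1/4).
\end{equation}

\medskip
\noindent \emph{Step 4. The contradiction for $d=1$.}
For either kernel, the entries of row $j$ at its own site are
$\pm 1/(a_i - \xi_j)$, with signs that do not depend on $\xi_j$. Multiply row
$j$ by $\prod_i (a_i - \xi_j)$, where the product is over the sources at that
site, and call the resulting matrix $Y(\xi)$. By Step 1, $Y$ is holomorphic on
$\D(\xi^0,6)$, and its rows have norm at most $C 10^m \sqrt m \le R$. Hence
$|\Phi(Y)| \le H$ there.

On $\D(\xi^0,1/4)$ each multiplier is at most $4^m$, and $\Phi$ is homogeneous
of degree $k/2$ in each row. So \eqref{small} gives
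$|\Phi(Y)| \le 4^{mkn} H 2^{-T/2}$ on that polydisc. Since
$\log 2/\log 24 > 1/5$, Lemma \ref{three} yields
\begin{equation} \label{lineupper}
|\Phi(Y(\xi))| \le 4^{mkn} H \, 2^{-T/10}, \quad \text{for} \quad
\xi \in \D(\xi^0,3).
\end{equation}

This polydisc contains the point with $\xi_j = a_{\pi^*(j)}$ for all $j \in I$.
At this point, row $j$ of $Y$ has a single nonzero entry. It lies in column
$\pi^*(j)$, and has modulus at least $m^{-m}$ because the sources are
$1/m$-separated. By \eqref{philine}, $\Phi_\pi(Y)$ vanishes unless
$\pi(I_l) = \pi^*(I_l)$ for every $l$. If these equalities hold, then for each
$j$ we have $\pi(j) = \pi^*(j')$, where $j'$ is at the same site as $j$ and
belongs to the same sets $I_l$. Then $j'$ has the same label as $j$, so $j'=j$.
Hence only $\pi = \pi^*$ contributes, and $|\Phi(Y)| \ge m^{-mkn}$.

Compare this with \eqref{lineupper}. Since $\log H \le Cmkn$ and
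$k \le 2\log_2 m$, we obtain $T \le Cnm \log^2 m$. This contradicts $T = nm^2$
for large $m$.

\medskip
\noindent \emph{Step 5. The contradiction for $d=2,3$.}
Let $\sigma \in \{\pm1\}^{I \times \{1,\ldots,g\}}$. For each $j \in I$, take
the closed path of Lemma \ref{loops} for the collection of groups
$(\nu,\pi^*_{j\nu})$ with $\sigma_{j\nu} = -1$. Let $X^\sigma$ be the value at
$\xi^0$ of the matrix obtained by continuing each row along its path. Row $j$ of
this matrix has the form
\begin{equation} \label{sheet}
X^\sigma_j = Y_j + \sum_{\nu=1}^g \sigma_{j\nu} Z_{j\nu}.
\end{equation}
Here $Y_j$ does not depend on $\sigma$. The vector $Z_{j\nu}$ has the entry
$K_{ji}(\xi^0_j)$ for each source $i$ in the group $(\nu,\pi^*_{j\nu})$, and is
zero elsewhere.

We first bound $\Phi(X^\sigma)$ from above. Cut every path into the same number
$J \le Cm$ of arcs of weighted length at most $1/10$. Let
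$\xi^t \in \mathbb{C}^I$ be the vector of the $t$-th endpoints, and set
$r^t = (r_j(\xi^t_j))_{j \in I}$. Since $r_j$ is $1$-Lipschitz, $\log r_j$
changes by at most $1/10$ along an arc. Thus $r^{t+1}_j \le 1.2\, r^t_j$, and
the arc stays within $0.12\, r^t_j$ of $\xi^t_j$. It follows that
\begin{equation} \label{nest}
\D(\xi^{t+1}, r^{t+1}/4) \subset \D(\xi^t, r^t/2),
\end{equation}
and also that $r^t_j \ge e^{-J/10}/(2q)$.

On $\D(\xi^t,r^t)$, the coordinate $\xi_j$ is at distance at least $r^t_j$ from
$\mathcal{Z}_j$. Every branch of \eqref{branch} is therefore holomorphic and at
most $1/r^t_j$ there. Together with Step 1, this bounds the continued rows by
$e^{Cm} \le R$. So the continuation of $f$ satisfies $|f| \le 1$ on each
$\D(\xi^t,r^t)$. By Lemma \ref{three} and \eqref{nest}, a bound $\beta \le 1$
for it on $\D(\xi^t,r^t/4)$ implies the bound $\beta^{1/2}$ on
$\D(\xi^{t+1},r^{t+1}/4)$. Starting from \eqref{small}, we conclude that
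\begin{equation} \label{spaceupper}
|\Phi(X^\sigma)| \le H \, 2^{-T/2^{J+1}}, \quad \text{for every } \sigma.
\end{equation}

Next, multiply $\Phi_\pi(X^\sigma)$ by $\prod_{j,\nu} \sigma_{j\nu}$ and average
over $\sigma$. Use \eqref{sheet} to expand each minor in \eqref{phispace} by
linearity in its rows. Row $j$ occurs $g$ times, and a term survives the
averaging only if it contains each of $\sigma_{j1},\ldots,\sigma_{jg}$ an odd
number of times. A surviving term must therefore use each $Z_{j\nu}$ exactly
once, and never use $Y_j$.

The vectors $Z_{j\nu}$ are supported at the site of $j$, so every determinant in
a surviving term is diagonal. Its diagonal entry in row $j$ is the entry of some
$Z_{j\nu'}$ in column $i(j,\nu,\pi_{j\nu})$. Since the groups are disjoint, this
entry is zero unless $\nu' = \nu$ and $\pi_{j\nu} = \pi^*_{j\nu}$. Summing over
$\pi$ gives
$$
2^{-g|I|} \sum_\sigma \Big( \prod_{j,\nu} \sigma_{j\nu} \Big) \Phi(X^\sigma)
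= c_{\pi^*} \prod_{j \in I} \prod_{\nu=1}^g
K_{j,\, i(j,\nu,\pi^*_{j\nu})}(\xi^0_j).
$$
A target and a source at the same site are less than $4$ apart, so the right
side has modulus at least $4^{-gn}$. Compare this with \eqref{spaceupper}. Since
$\log H \le Cnm^3$, we obtain
$$
\Lambda = T/n \le C m^3 2^{J} \le 2^{Cm},
$$
with $C$ independent of $C_1$. This contradicts \eqref{params} when $C_1$ is
large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $m$ be the largest power of $4$ that does not exceed
$$
\min\{ w^{1/6}, n/C_0 \} \quad \text{if } d=1, \qquad \text{and} \qquad
\min\Big\{ \frac{\log_2 w}{3C_1}, \frac{n}{C_0} \Big\} \quad \text{if } d=2,3.
$$
If $n$ and $w$ exceed a suitable absolute constant, then \eqref{mrange} holds.
Moreover, $\Lambda^3 \le w$, so Proposition \ref{prop} applies to
$\eps = n^{-w}$.

An algorithm with at most $s$ steps can be padded to exactly $s$ steps. Since
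$s \le mn$ and $n+s \le n^2$, the number of wirings is at most
$$
(n+s)^{2s+n} \le n^{6mn}.
$$
Thus, given frozen data with $N \ge c_1 n$, the conditional probability that
$L_\eps \le s$ is at most $n^{-mn}$. By Lemma \ref{good}, we have $L_\eps > s$
except with probability $e^{-cn} + n^{-mn}$. Finally, $h$ is within absolute
constant factors of $\log m$ if $d=1$, and of $m$ if $d=2,3$. The theorem
follows from \eqref{params}.
\end{proof}

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}} \label{proofcor}
In Corollary \ref{cor1}, both $n$ and $w = \log(\eps_n^{-1})/\log n$ tend to
infinity, and hence so does $h/\log h$.

In Corollary \ref{cor2}, we have $w = p/\log_2 n$, so
$\log_2 n \le \sqrt p \le w \le p$. The upper bounds on $p$ imply that
$h = \log w$. Thus $\frac12 \log p \le h \le \log p$, and Theorem \ref{thm}
gives the result. \qed

\section{Scope and open questions}
Theorem \ref{thm} is an asymptotic statement. We have not optimized its
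constants, and it gives no useful numerical bound in double precision. It does
not cover algorithms that branch on the charges or manipulate their digits, or
special configurations such as Chebyshev nodes.

Two questions remain. The first is the exact growth rate. For \eqref{signed}, in
the range of Corollary \ref{cor2}, the cost per point is at least a constant
times $\log p/\log\log p$, while \cite{RT} achieves $\mathcal{O}(\log^2 p)$. The
second is what happens when $\eps$ is fixed and $n \to \infty$. Our argument
needs $p \ge C \log n$, in particular because it sums over all wirings, and one
step of a wiring can record about $\log n$ bits of information on the points. We
do not know whether the optimal cost per point in this limit is unbounded as
$\eps \to 0$.

\end{document}
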